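# Why does ambiguity fade away? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much analysis does it take to show that a multiple prior Bayesian learner ends up without ambiguity? Massari and Newton (2019) obtain this conclusion for exponential families by Laplace approximation. I derive it from Jensen's inequality and the fact that $L^t$ norms increase to the supremum norm. The proof is the same in every dimension and is uniform over any weakly compact set of priors.

*Keywords*: Ambiguity, learning, exponential families, merging of opinions.

*JEL Classification*: D81, D83, C11

## 1 Introduction

A decision-maker with several priors has several forecasts, and whether this matters in the long run depends on whether data bring the forecasts together. Marinacci (2002) and Marinacci and Massari (2019) study the question when there are finitely many models. Massari and Newton (2019), henceforth MN, treat a continuum of models from an exponential family.[^1] Their Theorem 1 says that ambiguity fades away along every path on which the maximum likelihood estimate eventually stays in the prior support. The estimate need not converge, and no model need be true.

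MN split the parameter space at a neighborhood of the estimate that shrinks at a chosen rate. They bound the outer part, expand the divergence to second order on the inner part, and compare Gaussian integrals. The calculation is written out for the Bernoulli family, two priors at a time.

The proof below needs none of these steps. The likelihood is proportional to $e^{-tD}$, where $D$ is the divergence from the best-fitting model. By Jensen's inequality, the posterior mean of $D$ under a prior $\mu$ is at most $-\ln\|e^{-D}\|_{L^t(\mu)}$. This bound decreases to zero, and Dini's theorem makes the convergence uniform in both the prior and the estimate.

The closest earlier result is that of Diaconis and Freedman (1990). They prove posterior concentration for multinomial models, uniformly over paths and over priors that satisfy a common lower bound on their mass. The usual route to concentration, as in Schwartz (1965), Berk (1966) and Miller (2021), also splits the parameter space, and then estimates the numerator and denominator of Bayes' rule separately. Here monotonicity replaces both the split and the uniform bound on prior mass. The ingredients are not new. The likelihood identity is standard (Grünwald, 2007) and is also MN's starting point. The Jensen step is a case of convex duality for relative entropy (Zhang, 2006, Proposition 2.1), and the resulting bound is a pathwise form of the resolvability studied there. My contribution is to combine them with Dini's theorem.

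How far does the theorem reach? I prove it for all iid exponential families and for multinomial Markov models of every finite order. Taken literally, MN's statement also covers two situations in which it is false: estimates at points near which the priors have no mass, and unrestricted Gaussian autoregressions. Section 5 gives a counterexample to each. It also recovers the conclusion for Gaussian and Poisson Markov models under a curvature condition of the kind used in MN's proof.

## 2 Probabilities

Let $\mathcal M=\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^n$, be a family of laws for a sequence $x^\infty=(x_1,x_2,\dots)$ of observations in $X$. The likelihood of $x^t=(x_1,\dots,x_t)$ is $P_\theta(x^t)$, and the conditional law of the next observation is $P_\theta(\cdot|x^t)$. In models with lags, the initial lags are given.

Let $\mathcal C$ be a set of priors on $\Theta$. For $\mu\in\mathcal C$, the posterior expectation and the predictive distribution are

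$$E_{\mu,t}[\varphi]:=\frac{\int\varphi(\theta)P_\theta(x^t)\,d\mu}{\int P_\theta(x^t)\,d\mu},\qquad P_\mu(\cdot|x^t):=E_{\mu,t}\big[P_\theta(\cdot|x^t)\big].$$

When the likelihood has a unique maximizer $\hat\theta_t$ over $\Theta$, put

$$d_t(\theta):=\frac1t\ln\frac{P_{\hat\theta_t}(x^t)}{P_\theta(x^t)}\ \ge 0 .$$

The posterior is then proportional to $e^{-td_t}\,d\mu$.

## 3 Decisions

An act $f$ assigns a consequence to the next observation. Given a bounded utility $u$, the prior $\mu$ values $f$ at $\int_X u(f(x))\,dP_\mu(x|x^t)$. Write $\|P-Q\|:=\int|dP-dQ|$. The values that two priors $\mu',\mu''$ assign to any act differ by at most

$$\sup|u|\cdot\|P_{\mu'}(\cdot|x^t)-P_{\mu''}(\cdot|x^t)\|.$$

## 4 Long-run ambiguity

The following definition, taken from MN, therefore ensures that in the limit all priors agree on the value of every act.

**Definition 1.** *Ambiguity fades away at $x^\infty$ if*

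$$\lim_{t\to\infty}\ \sup_{\mu',\mu''\in\mathcal C}\|P_{\mu'}(\cdot|x^t)-P_{\mu''}(\cdot|x^t)\|=0.\tag{1}$$

## 5 Main result

These are MN's conditions, with the topology, the model class and the support made explicit.

**Definition 2.** *The learning problem is **regular** if:*

***A1:*** *$\mathcal C$ is compact in the topology of weak convergence.*

***A2:*** *$\mathcal M$ is one of the following.*

- *(i) An iid exponential family. On $\operatorname{int}\Theta$, the densities with respect to a $\sigma$-finite measure are*
$$p_\theta(x)=\exp\{\eta(\theta)\cdot T(x)-\psi(\eta(\theta))\},$$
*where $\psi$ is the log normalizing constant and $\eta$ is a homeomorphism onto an open subset of $\mathbb R^n$.*
- *(ii) The multinomial family with $k$ lags. Here $X$ is finite, and $\Theta$ is the product of the simplices of transition probabilities $\theta(\cdot|s)$, $s\in X^k$.*

***A3:*** *The priors live on a common set $\Theta_0$ with nonempty interior, whose closure is a compact subset of $\operatorname{int}\Theta$.*

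***A4:*** *Each prior has a differentiable density on $\Theta_0$, bounded above and away from zero. The priors thus share a compact support $K\subset\operatorname{int}\Theta$.*

***A5:*** *The path lies in $\hat S$, the set of paths on which, for all large $t$, $\hat\theta_t$ exists, is unique and belongs to $K$.*

MN do not name a topology in A1. Compactness in total variation, or in the supremum norm on densities, implies A1 as stated here. In A5 they write $\Theta_0$ for the support. If $\Theta_0$ is open, convex, or otherwise contained in the closure of its interior, then $\Theta_0\subset K$, so their condition implies A5. For any $\Theta_0$, their proof takes a whole neighborhood of $\hat\theta_t$ to lie in $\Theta_0$, which again implies A5.

**Theorem 1 (Massari and Newton).** *In a regular learning problem, ambiguity fades away at every path in $\hat S$.*

*Proof.* See Appendix. □

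The proof uses A4 only through the common support. It shows that all the predictive distributions approach the forecast of the model $\hat\theta_t$.

MN's footnote 5 also mentions Gaussian and Poisson models with lags. The same argument handles these when the likelihood has nondegenerate curvature.

**Corollary 1.** *Assume A3–A5, with $\mathcal M$ arbitrary. Suppose that the prior densities are positive and continuous on $K$ and form a compact set in the supremum norm. Suppose also that there are $c,c'>0$ such that, for all large $t$,*

$$c\,|\theta-\hat\theta_t|^2\le d_t(\theta)\le c'\,|\theta-\hat\theta_t|^2\qquad\text{for all }\theta\in K.\tag{2}$$

*Then ambiguity fades away at the path.*

*Proof.* See Appendix. □

For a smooth likelihood on a convex $\Theta$, Taylor's formula gives (2) whenever the observed information per observation has eigenvalues bounded away from $0$ and $\infty$ on the convex hull of $K$. This is the counterpart of the positive, continuous Fisher information on which MN's proof relies.

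Two examples show that the qualifications above cannot simply be removed. Each has just two priors, so $\mathcal C$ is compact in every topology. Neither is needed for the proofs.

**Example 1 (the estimate must be in the support).** Take iid $N(\theta,1)$ models, $\Theta_0=[-2,-1]\cup\{0\}\cup[1,2]$, and prior densities proportional to $1$ and $3+\theta$. On the path $x_t\equiv0$ we have $\hat\theta_t=0\in\Theta_0\setminus K$, and the likelihood is proportional to $e^{-t\theta^2/2}$. The two posteriors converge to laws on $\{-1,1\}$ with weights $(\frac12,\frac12)$ and $(\frac13,\frac23)$. Hence (1) fails.

**Example 2 (Gaussian lags need a further condition).** Parametrize the Gaussian autoregression with two lags and unit variance by $(\alpha,\beta)\in\mathbb R^2$:

$$x_{t+1}\sim N\big(2x_t+\alpha x_{t-1}+\beta(x_t-2x_{t-1}),\,1\big),\qquad x_{-1}=0,\quad x_0=1.$$

Let $\Theta_0=R\cup(-R)$ with $R=[0,1]\times[-1,2]$, and take prior densities proportional to $1$ and $3+\beta$. On the path $x_t=2^t$, the likelihood is proportional to $e^{-(V_t\alpha^2+\beta^2)/2}$, where $V_t=(4^{t-1}-1)/3$. For $t\ge2$ its unique maximizer is the origin, an interior point of $\Theta_0$.

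Under both posteriors, $|\alpha|$ is independent of the sign of $\alpha$ and has density proportional to $e^{-V_t\alpha^2/2}$ on $[0,1]$. The event $\alpha>0$ has probability $\frac12$ under the first posterior. Under the second it has probability

$$\rho=\frac{\int_{-1}^2(3+\beta)e^{-\beta^2/2}\,d\beta}{6\int_{-1}^2e^{-\beta^2/2}\,d\beta}>\frac12 .$$

Let $Z$ be standard normal with distribution function $\Phi$. The two predictive probabilities of $x_{t+1}>2x_t$ differ by

$$(2\rho-1)\,E\big[\Phi(2^{t-1}|\alpha|)-\tfrac12\big]\ \longrightarrow\ (2\rho-1)\,E\big[\Phi(\sqrt3\,|Z|)-\tfrac12\big]>0 .$$

Hence (1) fails.

## 6 Appendix

Throughout, $t$ is large enough that $\hat\theta_t\in K$. Three textbook facts are used.

- *Pinsker's inequality:* $\|P-Q\|^2\le2E_P\ln(dP/dQ)$ (Tsybakov, 2009, Lemma 2.5).
- *Dini's theorem:* a monotone sequence of continuous functions on a compact space that converges pointwise to a continuous function converges uniformly.
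- In A2(i), $\psi$ is smooth on the interior of its domain and $\nabla\psi(\eta(\theta))=E_{p_\theta}T$ (Brown, 1986, Chapter 2).

**Proof of Theorem 1**

*Case (i).* The divergence

$$D(a,\theta):=E_{p_a}\ln\frac{p_a}{p_\theta}=(\eta(a)-\eta(\theta))\cdot\nabla\psi(\eta(a))-\psi(\eta(a))+\psi(\eta(\theta))$$

is continuous and nonnegative on $K\times K$, and vanishes on the diagonal. Since $\hat\theta_t$ is interior, the first-order condition in $\eta$ says that the sample mean of $T$ equals its mean under $p_{\hat\theta_t}$. The same then holds for $\ln(p_{\hat\theta_t}/p_\theta)$, which is affine in $T$. That is, $d_t=D(\hat\theta_t,\cdot)$. By convexity and Pinsker's inequality,

$$\|P_\mu(\cdot|x^t)-P_{\hat\theta_t}(\cdot|x^t)\|^2\le E_{\mu,t}\|P_\theta(\cdot|x^t)-P_{\hat\theta_t}(\cdot|x^t)\|^2\le2E_{\mu,t}[d_t].\tag{3}$$

By Lemma 1 below, with $G=D$, the right side tends to zero uniformly in $\mu$. The triangle inequality gives (1).

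*Case (ii).* Let $n_s$ count the observations in $x^t$ that are preceded by the state $s\in X^k$, and let $n_{sx}$ count those among them that equal $x$. The estimate satisfies $n_{sx}=n_s\hat\theta_t(x|s)$, so

$$d_t=\sum_s\frac{n_s}{t}D_s(\hat\theta_t,\cdot),\qquad D_s(a,\theta):=\sum_xa(x|s)\ln\frac{a(x|s)}{\theta(x|s)} .$$

By A3, all transition probabilities on $K$ are at least some $\varepsilon>0$. So Lemma 1 applies with $G=\max_sD_s$.

If observing $x$ takes $s$ to $s'$, then $n_{s'}\ge n_{sx}-1\ge\varepsilon n_s-1$. Every state can be reached in $k$ steps from the most frequent one, so $n_s\ge(\varepsilon/|X|)^kt-k$ for every $s$. Thus, for large $t$, all the frequencies $n_s/t$ exceed some $\delta>0$, and $D_s(\hat\theta_t,\cdot)\le d_t/\delta$ for every $s$. Hence (3) holds with $2/\delta$ in place of $2$, and (1) follows. □

**Lemma 1.** *Let $\mathcal C$ be a weakly compact set of priors with common compact support $K$. Let $G:K\times K\to[0,\infty)$ be continuous and vanish on the diagonal. If, for all large $t$, $\hat\theta_t\in K$ and $d_t\le G(\hat\theta_t,\cdot)$ on $K$, then $\sup_{\mu\in\mathcal C}E_{\mu,t}[d_t]\to0$.*

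*Proof.* Put $N_t(\mu,a):=\|e^{-G(a,\cdot)}\|_{L^t(\mu)}$. By Jensen's inequality and Bayes' rule,

$$E_{\mu,t}[d_t]\ \le\ \frac1t\ln E_{\mu,t}\big[e^{td_t}\big]\ =\ -\frac1t\ln\int e^{-td_t}\,d\mu\ \le\ -\ln N_t(\mu,\hat\theta_t).$$

As $t$ grows, $N_t(\mu,a)$ increases to the $\mu$-essential supremum of $e^{-G(a,\cdot)}$. This equals $1$, because the function is continuous and attains its maximum $1$ at the support point $a$. Each $N_t$ is continuous on the compact space $\mathcal C\times K$, because $G$ is uniformly continuous. By Dini's theorem, $N_t\to1$ uniformly. □

**Proof of Corollary 1**

Fix $\nu\in\mathcal C$ and write $E$ for $E_{\nu,t}$. By (2) and Lemma 1 with $G(a,\theta)=c'|\theta-a|^2$, we have $E|\theta-\hat\theta_t|^2\to0$.

By compactness, the ratios $w=d\mu/d\nu$, for $\mu\in\mathcal C$, are uniformly bounded, equicontinuous, and at least some $m>0$. So for each $\varepsilon>0$ there is an $L$ such that $|w(\theta)-w(a)|\le\varepsilon+L|\theta-a|^2$ for all these $w$ and all $a,\theta\in K$.

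The posterior of $\mu$ has density $w/Ew$ with respect to that of $\nu$. Passing from posteriors to predictive distributions cannot increase distance, so

$$\|P_\mu(\cdot|x^t)-P_\nu(\cdot|x^t)\|\le\frac{E|w-Ew|}{Ew}\le\frac2m\,E|w-w(\hat\theta_t)|\le\frac2m\Big(\varepsilon+L\,E|\theta-\hat\theta_t|^2\Big).$$

The bound does not depend on $\mu$. Let $t\to\infty$ and then $\varepsilon\to0$. □

[^1]: All statements about MN's hypotheses, numbering and proof refer to the version of October 20, 2019.
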